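# Asymptotically efficient estimation without differentiability in convex models

Claude

*Autonomous unpublished manuscript*

We study the estimation of a bounded affine functional on a convex class of densities from $n$ independent observations. Suppose that the densities lie between two positive constants and form a separable set in the supremum norm. We prove that one estimator can be locally asymptotically minimax at every density and for all power losses, along a set of sample sizes of logarithmic density one, if and only if the minimax mean square error is $n^{-1+o(1)}$. The estimator can then be chosen asymptotically normal and efficient for a wide class of bowl-shaped losses. We also determine when no sample sizes have to be excluded. Convexity alone suffices for the necessity of the rate. It also gives local asymptotic minimax and convolution theorems along suitable subsequences, with a Gaussian bound that may be degenerate.

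## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a density $f$ from a convex class $\mathscr F$, and suppose that an affine functional of $f$ is to be estimated. A classical instance is the problem of Wicksell (1925). There the $X_i$ are squared radii of planar sections of random balls, and the distribution function $G$ of the squared radii of the balls satisfies

$$1-G(y)=\frac{\Phi(y;f)}{\Phi(0;f)},\qquad \Phi(y;f)=\int_y^\infty\frac{f(x)\,dx}{\sqrt{x-y}}. \tag{1}$$

The usual theory of efficiency applies to functionals with a square integrable gradient [Koshevnik and Levit (1976), van der Vaart (1991)]. The functional (1) has none, and the best rate for it is $\sqrt{n/\log n}$ [Groeneboom and Jongbloed (1995)]. Golubev and Levit (1998) nevertheless found, for Hölder classes, a kernel estimator which is locally asymptotically minimax for bowl-shaped losses simultaneously. Gili, Jongbloed and van der Vaart (2023) later obtained efficiency results for the isotonic estimator. A similar phenomenon occurs for analytic densities [Golubev and Levit (1996)]. In each case the estimator and the least favorable family are built from explicit formulas.

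Golubev and Levit (1998) observed that the exponent $1/2$ in (1) separates regular from irregular functionals, and that efficient estimators survive on this boundary. This raises two questions. Do efficient estimators exist for every problem on the boundary? Can they exist beyond it?

We answer both for bounded affine functionals on convex classes whose densities lie between two positive constants and form a separable set in the supremum norm. Apart from a set of sample sizes of logarithmic density zero, *efficient estimators exist exactly when the optimal rate is $n^{1/2+o(1)}$* (Corollary 1). Thus a crude upper bound on the risk already guarantees an efficient estimator. The negative half of the answer holds for every convex class, as do Gaussian lower bounds along suitable subsequences.

The closest general results concern the modulus of continuity. Donoho and Liu (1991a), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) use it to find minimax risks in convex models up to constant factors, and we borrow the duality arguments of the last two papers. In Gaussian white noise, Donoho and Liu (1991b) and Donoho (1994) obtain exact risks of affine estimators from hardest one-dimensional subproblems. Their formulas show that the best affine estimator depends on the loss when the modulus has an exponent in $(0,1)$. Our converse covers all estimators and assumes nothing about the form of the modulus.

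Other obstructions are known. Pfanzagl (2000) excludes locally uniform limit laws at optimal polynomial rates slower than $\sqrt n$. Devroye, Lerasle, Lugosi and Oliveira (2016) show that estimators of a heavy-tailed mean may have to depend on the confidence level. Takatsu and Kuchibhotla (2024) give general lower bounds on the quadratic risk of nondifferentiable functionals. To our knowledge, no general criterion for the existence of efficient estimators outside the differentiable case has been available.

## 2. Main results

Throughout, $\mathscr F$ is a convex set of probability densities with respect to a $\sigma$-finite measure $\mu$, and $\Phi:\mathscr F\to\mathbf R^k$ is bounded, affine and not constant. Estimators may be randomized. Let $\rho(g,h)=2\|\sqrt g-\sqrt h\|_2$. For convex $V\subset\mathscr F$ and $a\in\mathbf R^k$, put

$$\omega_V(\varepsilon;a)=\sup\{a^\top(\Phi(g)-\Phi(h)):g,h\in V,\ \rho(g,h)\le\varepsilon\},\qquad \omega(\varepsilon)=\max_{|a|=1}\omega_{\mathscr F}(\varepsilon;a).$$

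When $k=1$ we take $a=1$, omit it, and write $R_n(p;V)=\inf_{\Phi_n}\sup_{g\in V}\mathbf E_g|\Phi_n-\Phi(g)|^p$. The modulus determines the rate (see Section 5):

$$\tfrac1{16}\,\omega^2(n^{-1/2})\le R_n(2;\mathscr F)\le 8\,\omega^2(n^{-1/2}). \tag{2}$$

We localize by means of the vicinities

$$V_\delta(f)=(1-\delta)f+\delta\mathscr F,\qquad 0<\delta\le1.$$

If $\mathscr F$ is bounded in some norm, for instance a Hölder norm, every neighborhood of $f$ contains such a vicinity. Lower bounds on $V_\delta(f)$ therefore hold for that norm as well.

Let $\mathscr W$ consist of the continuous even functions $w\ge0$ on $\mathbf R^k$ which have convex sublevel sets and grow at most exponentially. Given norming constants $\phi_n>0$, set

$$r_n(w;V)=\inf_{\Phi_n}\sup_{g\in V}\mathbf E_g\,w\big(\phi_n(\Phi_n-\Phi(g))\big),\qquad \sigma_n(\delta;a)=\phi_n\,\omega_{V_\delta(f)}(n^{-1/2};a).$$

**Theorem 1.** *Let $\phi_n\omega(n^{-1/2})$ be bounded and let $f\in\mathscr F$. Suppose that, as $n\to\infty$ along an infinite set $N$,*

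$$\lim_{\delta\to0}\liminf_n\sigma_n(\delta;a)=\lim_{\delta\to0}\limsup_n\sigma_n(\delta;a)=:\sigma(a),\qquad a\in\mathbf R^k. \tag{3}$$

*Then $\sigma^2(a)=a^\top\Sigma a$ for a nonnegative definite matrix $\Sigma$, and the following hold along $N$.*

(a) *For every $w\in\mathscr W$, with $\xi\sim\mathscr N(0,\Sigma)$,*

$$\lim_{\delta\to0}\liminf_n r_n(w;V_\delta(f))=\lim_{\delta\to0}\limsup_n r_n(w;V_\delta(f))=\mathbf E\,w(\xi).$$

(b) *Suppose that the law of $\phi_n(\Phi_n-\Phi(g_n))$ under $g_n$ has the same weak limit $Q$ whenever $g_n\in V_{\delta_n}(f)$ and $\delta_n\to0$. Then $Q$ is the convolution of $\mathscr N(0,\Sigma)$ with another probability law.*

The $\sigma_n(\delta;\cdot)$ are uniformly bounded seminorms which increase with $\delta$. Hence every infinite set of integers contains one along which (3) holds. The theorem does not assert that $\Sigma\ne0$.

The estimators behind part (a) depend on $f$. To obtain one estimator for all $f$, we assume:

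**(A)** There is $c_0>0$ such that $c_0\le f\le 1/c_0$ for all $f\in\mathscr F$, and $\mathscr F$ is separable in $L^\infty(\mu)$.

Separability is automatic for continuous densities on a compact metric space. Under (A) we take $\phi_n=1/\omega(n^{-1/2})$ and define

$$\kappa_f(\varepsilon;a)=\sup\Big\{a^\top(\Phi(g)-\Phi(h)):g,h\in\mathscr F,\ \int\frac{(g-h)^2}{f}\le\varepsilon^2\Big\},\qquad s_n(f,t;a)=\frac{\phi_n}{t}\,\kappa_f\Big(\frac t{\sqrt n};a\Big).$$

A set $N$ has *logarithmic density one* if $\sum_{n\in N,\,n\le x}1/n\sim\log x$.

**Theorem 2.** *Assume* (A).

(a) *Suppose that, along an infinite set $N$,*

$$s_n(f,t;a)-s_n(f,1;a)\to0\qquad\text{for all } f\in\mathscr F,\ t>0,\ a\in\mathbf R^k. \tag{4}$$

*Then there are nonnegative definite matrices $\Sigma_n(f)$ with $a^\top\Sigma_n(f)a-s_n^2(f,1;a)\to0$ along $N$, and one sequence of estimators $\hat\Phi_n$, such that for all $f\in\mathscr F$ and $w\in\mathscr W$,*

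$$\lim_{\delta\to0}\limsup_{n\in N}\ \sup_{g\in\mathscr F,\ \|g-f\|_\infty\le\delta}\big|\mathbf E_g\,w\big(\phi_n(\hat\Phi_n-\Phi(g))\big)-\mathbf E\,w(\xi_n)\big|=0, \tag{5}$$

$$\liminf_{n\in N}\big(r_n(w;V_\delta(f))-\mathbf E\,w(\xi_n)\big)\ge0\qquad\text{for every }\delta\in(0,1]. \tag{6}$$

*Here $\xi_n\sim\mathscr N(0,\Sigma_n(f))$. The trace of $\Sigma_n(f)$ is eventually bounded away from zero and infinity, and* (5) *also holds for every bounded continuous $w$.*

(b) *If $\omega(\varepsilon)=\varepsilon^{1+o(1)}$ as $\varepsilon\to0$, then* (4) *holds along a set of logarithmic density one.*

For the converse we use a notion of efficiency which prescribes neither a norming nor a limit law. Let $k=1$. Call $\Phi_n$ *efficient at $f$ along $N$* if

$$\lim_{\delta\to0}\limsup_{n\in N}\frac{\sup_{g\in V_\delta(f)}\mathbf E_g|\Phi_n-\Phi(g)|^p}{R_n(p;V_\delta(f))}=1\qquad\text{for every }p>0. \tag{7}$$

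**Theorem 3.** *Let $k=1$; condition* (A) *is not assumed. If some estimator is efficient at some $f$ along a set $N$ of logarithmic density one, then $\omega(\varepsilon)=\varepsilon^{1+o(1)}$. If $N=\mathbf N$, then moreover*

$$\lim_{\delta\to0}\liminf_{\varepsilon\to0}\frac{\omega_{V_\delta(f)}(2\varepsilon)}{\omega_{V_\delta(f)}(\varepsilon)}=2. \tag{8}$$

**Corollary 1.** *Let $k=1$ and assume* (A). *The following are equivalent:*

(i) *$R_n(2;\mathscr F)=n^{-1+o(1)}$;*

(ii) *some estimator is efficient at every $f\in\mathscr F$ along a common set of logarithmic density one;*

(iii) *some estimator is efficient at some $f\in\mathscr F$ along a set of logarithmic density one.*

*The set in* (ii) *can be taken to be $\mathbf N$ if and only if $\kappa_f(\varepsilon)/\varepsilon$ is slowly varying at zero for every $f$.*

Section 6 shows that (i) does not always allow $N=\mathbf N$.

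The proofs replace the missing gradient by sequences of approximate gradients. The shortest of these obey the parallelogram law, which produces $\Sigma$. Least favorable families come from extending segments of a very small vicinity into a larger one. The converse compares two testing exponents: efficiency for high powers forces error probabilities governed by the Hellinger distance, while the Kullback–Leibler divergence limits what a single estimator can achieve. The two are compatible only for an asymptotically linear modulus.

## 3. Upper bound

Any two densities are the endpoints $m_{\pm1}$ of a segment $m_t=m(1+tv)$, $|t|\le1$, where $m$ is their average and $|v|\le1$. Put

$$I=4\int mv^2,\qquad J=\int mv^4\le I/4.$$

We have $\rho^2(m_t,m_{-t})=8\int m\big(1-\sqrt{1-t^2v^2}\big)$. The power series of $8(1-\sqrt{1-z^2})$ begins with $4z^2+z^4$, has nonnegative coefficients and equals 8 at $z=1$. Hence, for $0<t\le1$,

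$$I+J\le\rho^2(m_1,m_{-1}),\qquad \rho(m_t,m_{-t})\le t\min\Big\{\rho(m_1,m_{-1}),\sqrt{(1+t^2)I}\Big\}. \tag{9}$$

**Lemma 1.** *Let $k=1$. Then $\omega_V$ is nondecreasing, $\omega_V(\varepsilon)/\varepsilon$ is nonincreasing, and $x\mapsto\omega_V(\sqrt x)$ is concave.*

**Proof.** The first claim is clear. The second follows from (9), since $\Phi(m_t)-\Phi(m_{-t})$ is proportional to $t$. The third follows from the joint convexity of $\rho^2$. $\square$

We use the minimax theorem of Fan (1953) in the following form. If $F(u,y)$ is convex and lower semicontinuous in $u$ on a compact convex set, and concave in $y$ on a convex set, then $\min_u\sup_yF=\sup_y\min_uF$. Our compact sets are balls of $L^\infty(\mu)$ in the weak* topology. For smooth convex $\psi$ and integrable $q\ge0$, the map $u\mapsto\int\psi(u)q$ is lower semicontinuous there, being the supremum of its tangent functionals.

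The next lemma is a variant of Proposition 4 of Polyanskiy and Wu (2019). It controls the supremum norm and needs no compactness of the model. We write $\operatorname{osc}$ for the supremum minus the infimum.

**Lemma 2.** *Let $k=1$, $\varepsilon>0$, $0<c\le1/2$ and $L=\omega_V(\varepsilon)/\varepsilon$. There is a function $u$ with*

$$\operatorname*{osc}_{g\in V}\big(\mathbf E_gu-\Phi(g)\big)\le L\varepsilon/c^2,\qquad \sup_{g\in V}\mathbf E_gu^2\le(1+3c)L^2,\qquad |u|\le2L/\varepsilon.$$

**Proof.** For $|u|\le2L/\varepsilon$, $g,h\in V$ and $q$ in the convex cone $\{\alpha r:\alpha\ge0,\ r\in V\}$, let

$$F=\Phi(g)-\Phi(h)-\int u(g-h)+\int\big(u^2-(1+3c)L^2\big)q.$$

We need one $u$ with $F\le L\varepsilon/c^2$ for all $(g,h,q)$. Taking $\alpha=0$ and $\alpha\to\infty$ then gives the first two assertions. By Fan's theorem, $u$ may be chosen separately for each $(g,h,\alpha r)$.

Consider the segment with $m_1=(1-c)r+cg$ and $m_{-1}=(1-c)r+ch$. By Lemma 1 and (9) with $t=c$,

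$$\Phi(g)-\Phi(h)=c^{-2}\big(\Phi(m_c)-\Phi(m_{-c})\big)\le Lc^{-2}\max\Big\{\varepsilon,\ c\sqrt{(1+c^2)I}\Big\}.$$

If the maximum is $\varepsilon$, take $u=0$. Otherwise take $u=2L\sqrt{(1+c^2)/I}\,v$, so that $|u|\le2c(1+c^2)L/\varepsilon\le2L/\varepsilon$. Since $g-h=2mv/c$ and $r\le m/(1-c)$,

$$\int u(g-h)=\frac Lc\sqrt{(1+c^2)I},\qquad \mathbf E_ru^2\le\frac{1+c^2}{1-c}L^2\le(1+3c)L^2.$$

Thus $F\le0$ in this case. $\square$

Return to general $k$, and write

$$\|U\|_{n,g}^2=n\mathbf E_gU^2,\qquad b_n(U;a)=\operatorname*{osc}_{g\in\mathscr F}\big(n\mathbf E_gU-\phi_na^\top\Phi(g)\big).$$

Apply Lemma 2 to $a^\top\Phi$ on $V_\delta(f)$ with $\varepsilon=t/\sqrt n$, and put $U=\phi_nu/n$. Since $(1-\delta)f+\delta g\in V_\delta(f)$ for every $g\in\mathscr F$, we obtain

$$b_n(U;a)\le\frac{t\ell}{c^2\delta},\quad \|U\|^2_{n,f}\le(1+3c)\ell^2,\quad \sup_{g\in\mathscr F}\|U\|_{n,g}^2\le\frac{(1+3c)\ell^2}{\delta},\quad |U|\le\frac{2\ell}t, \tag{10}$$

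where $\ell=\phi_n\omega_{V_\delta(f)}(t/\sqrt n;a)/t$.

Under the assumptions of Theorem 1, fix $\delta_n\to0$ so slowly that $\sigma_n(\delta_n;a)\to\sigma(a)$ for all $a$. A diagonal argument gives such a sequence, and any larger null sequence has the same property. Call a sequence $U=U_n$ a *gradient for $a$* if

$$b_n(U;a)+\sup_{g\in\mathscr F}\|U\|^2_{n,g}=o(\delta_n^{-1/2}). \tag{11}$$

Call it *optimal* if also $\|U\|_{n,f}\to\sigma(a)$. A linear combination of gradients is a gradient for the same combination of the vectors $a$.

**Lemma 3.** *Under the assumptions of Theorem 1:*

(a) *Every gradient for $a$ satisfies $\liminf\|U\|_{n,f}\ge\sigma(a)$.*

(b) *Every $a$ has an optimal gradient with $\|U\|_\infty\to0$.*

(c) *We have $\sigma^2(a)=a^\top\Sigma a$ for a nonnegative definite $\Sigma$. If $U,U'$ are optimal for $a,a'$, then $n\mathbf E_fUU'\to a^\top\Sigma a'$ and $\sqrt n\,\mathbf E_fU\to0$.*

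**Proof.** (a) Choose segments with

$$m_{\pm1}=(1-\delta_n)f+\delta_ng_\pm,\qquad \rho(m_1,m_{-1})\le n^{-1/2},\qquad \phi_na^\top\big(\Phi(m_1)-\Phi(m_{-1})\big)\to\sigma(a), \tag{12}$$

where $g_\pm\in\mathscr F$. Since $\delta_nb_n(U;a)\to0$ and $nI\le1$,

$$\sigma(a)+o(1)=n\int U(m_1-m_{-1})=2n\int Uvm\le\|U\|_{n,m}.$$

By (11), $\|U\|_{n,m}^2\le\|U\|^2_{n,f}+o(1)$.

(b) Use (10) with $c=\delta=1/t=\delta_n^{1/10}$. By Lemma 1, $\ell\le\sigma_n(\delta;a)$, and the right side tends to $\sigma(a)$.

(c) Applying (a) to $U\pm U'$ gives

$$\sigma^2(a+a')+\sigma^2(a-a')\le\lim\big(\|U+U'\|_{n,f}^2+\|U-U'\|_{n,f}^2\big)=2\sigma^2(a)+2\sigma^2(a').$$

The same inequality for the pair $a+a'$, $a-a'$ is the reverse one. So the seminorm $\sigma$ obeys the parallelogram law, and $\sigma^2$ is a quadratic form. Equality and (a) show that both $U\pm U'$ are optimal, and polarization gives the limit of $n\mathbf E_fUU'$. Finally, $U-\mathbf E_fU$ is a gradient for $a$ with squared norm $\|U\|_{n,f}^2-n(\mathbf E_fU)^2$, so (a) gives the last claim. $\square$

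We shall use the following consequence of the Lindeberg theorem and Bernstein's inequality. Suppose that vector functions $\mathbf U=\mathbf U_n$ satisfy $\|\mathbf U\|_\infty\to0$ and $n\mathbf E|\mathbf U|^2=O(1)$. Then the centered sums of the $\mathbf U(X_i)$ have eventually bounded exponential moments of each order. They are asymptotically $\mathscr N(0,\Sigma)$ if $n\operatorname{Cov}\mathbf U\to\Sigma$.

**Proof of the upper bound in Theorem 1.** Let $\mathbf U$ consist of the gradients from Lemma 3(b) for the coordinate vectors $e_1,\dots,e_k$. Put

$$\Phi_n=\Phi(f)+\phi_n^{-1}\sum_{i=1}^n\big(\mathbf U(X_i)-\mathbf E_f\mathbf U\big).$$

Under any $g_n\in V_{\delta_n}(f)$, the vector $\phi_n(\Phi_n-\Phi(g_n))$ has mean $o(1)$ and covariance $\Sigma+o(1)$, by (11) and Lemma 3(c). Hence $\limsup r_n(w;V_{\delta_n}(f))\le\mathbf Ew(\xi)$. Since $\delta_n$ may tend to zero arbitrarily slowly, the same bound holds for the iterated limit. $\square$

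For the rest of this section assume (A). The function $\kappa_f(\cdot;a)$ is nondecreasing and concave, because $\mathscr F-\mathscr F$ is convex. From $\rho^2(g,h)=4\int(g-h)^2/(\sqrt g+\sqrt h)^2$ we get

$$\kappa_f(\varepsilon;a)\asymp\omega_{\mathscr F}(\varepsilon;a),\qquad \kappa_g=\big(1+O(\|g-f\|_\infty)\big)\kappa_f,\qquad \omega_{V_\delta(f)}(\varepsilon;a)=(1+O(\delta))\,\delta\,\kappa_f(\varepsilon/\delta;a), \tag{13}$$

with constants depending only on $c_0$.

Call a subsequence of $N$ *$f$-convergent* if the seminorms $s_n(f,1;\cdot)$ converge along it. Every subsequence contains such a one. If (4) holds, then by (13) condition (3) holds along it, with $\sigma=\lim s_n(f,1;\cdot)$.

**Lemma 4.** *Assume* (A) *and* (4). *For every $f$ and $a$ there are functions $U=U_n$ such that, along $N$,*

$$\|U\|_\infty\to0,\qquad b_n(U;a)\to0,\qquad \|U\|_{n,f}\le s_n(f,1;a)+o(1).$$

**Proof.** In (10) we have $\ell=(1+O(\delta))s_n(f,t/\delta;a)$. Take $c=\delta$ and $t=\delta^4$, and let $\delta\to0$ slowly. By (4) this gives functions $U'$ with the last two properties.

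The norms $\|\cdot\|_{n,g}$, $g\in\mathscr F$, are uniformly equivalent. So $U'$ is an optimal gradient along every $f$-convergent subsequence. Let $U''$ be the gradient of Lemma 3(b) along that subsequence. Lemma 3(c) gives $\|U'-U''\|_{n,f}\to0$. Therefore, for each $\eta>0$ and large $n$,

$$n\mathbf E_f\,U'^2\mathbf 1\{|U'|>\eta\}\le4\|U'-U''\|^2_{n,f}\to0.$$

The left side thus tends to zero along all of $N$. Choose $\eta_n\to0$ so slowly that it is $o(\eta_n)$ at $\eta=\eta_n$, and put $U=U'\mathbf 1\{|U'|\le\eta_n\}$. By (A), $\sup_gn\mathbf E_g|U-U'|\to0$, so $b_n(U;a)\to0$. $\square$

**Proof of Theorem 2(a), except (6).** Let $\mathbf U_{n,f}$ consist of the functions of Lemma 4 for $e_1,\dots,e_k$, and put $\Sigma_n(f)=n\mathbf E_f\mathbf U_{n,f}\mathbf U_{n,f}^\top$. By Lemma 3, $\Sigma_n(f)\to\Sigma$ along every $f$-convergent subsequence. Together with (13), this proves the assertions about $\Sigma_n(f)$.

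We select among these gradients by sample splitting [cf. Klaassen (1987)]. Let $g_1,g_2,\dots$ be dense in $\mathscr F$, and abbreviate $\mathbf U_j=\mathbf U_{n,g_j}$. Choose $j_n\to\infty$ and positive $\eta_n$ with $j_n\eta_n\to0$ such that, for all $j\le j_n$, the supremum norms, the biases $b_n$ and the $o(1)$ terms in Lemma 4 are at most $\eta_n$. Then $n\mathbf E_g|\mathbf U_j|^2$ is bounded uniformly in $g\in\mathscr F$ and $j\le j_n$.

Put $n_0=\lceil n\eta_n\rceil$, and let $\hat\jmath$ minimize

$$S_j=\frac n{n_0}\sum_{i\le n_0}|\mathbf U_j(X_i)|^2,\qquad j\le j_n.$$

The estimator is

$$\hat\Phi_n=\Phi(g_1)+\frac{n}{\phi_n(n-n_0)}\sum_{i>n_0}\Big(\mathbf U_{\hat\jmath}(X_i)-\int\mathbf U_{\hat\jmath}\,g_1\Big).$$

Conditionally on $\hat\jmath$, its normalized error has mean $o(1)$ and eventually bounded exponential moments, uniformly in $\hat\jmath$ and $g$. Also $\operatorname{Var}_gS_j=O(\eta_n)$. By Chebyshev's inequality, $\max_{j\le j_n}|S_j-n\mathbf E_g|\mathbf U_j|^2|\to0$ in probability, uniformly in $g$.

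Let the observations have densities $f_n\in\mathscr F$ with $\|f_n-f\|_\infty\to0$, and pass to an $f$-convergent subsequence. Approximating $f$ by the $g_j$ and using (13), we find

$$\min_{j\le j_n}n\mathbf E_f|\mathbf U_j|^2\le\operatorname{tr}\Sigma+o(1).$$

Hence there are numbers $\gamma_n\to0$ such that, with probability tending to one, $\hat\jmath$ belongs to the set of $j\le j_n$ with $n\mathbf E_f|\mathbf U_j|^2\le\operatorname{tr}\Sigma+\gamma_n$.

Take any deterministic sequence of indices from these sets. The coordinates of $\mathbf U_j$ are gradients at $f$, and Lemma 3(a) forces all of them to be optimal. By Lemma 3(c), $n\operatorname{Cov}_f\mathbf U_j\to\Sigma$. The same holds under $f_n$, since $\|f_n/f-1\|_\infty\to0$.

Thus $\phi_n(\hat\Phi_n-\Phi(f_n))$ is asymptotically $\mathscr N(0,\Sigma)$ and has bounded exponential moments. As the sequence $f_n$ and the subsequence were arbitrary, (5) follows. $\square$

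**Proof of Theorem 2(b).** Fix $f$ and $a$ with $\kappa_f(\cdot;a)\not\equiv0$. The function

$$q(x)=\log\big(e^{x/2}\kappa_f(e^{-x/2};a)\big)$$

is nondecreasing and Lipschitz, and $q(x)=o(x)$ as $x\to\infty$. For $s>0$ let $d(x)=q(x+s)-q(x-s)\ge0$. Then

$$\sum_{n\le e^X}\frac{d(\log n)}n=\int_0^Xd(x)\,dx+O(1)\le2s\big(q(X+s)-q(-s)\big)+O(1)=o(X).$$

Enumerate as $d_1,d_2,\dots$ the functions obtained from $f\in\{g_j\}$, rational $a$ and integer $s$. The sequence $\sum_i2^{-i}\min\{d_i(\log n),1\}$ also has logarithmic mean zero. By Markov's inequality and a diagonal argument, it tends to zero along a set $N$ of logarithmic density one.

For $s\ge2|\log t|$ we have $|\log(s_n(f,t;a)/s_n(f,1;a))|\le d(\log n)$. This gives (4) along $N$ for the countably many pairs $(f,a)$. By (13) it extends to all pairs. $\square$

## 4. The lower bound

We use the Hájek–Le Cam theorems in the following form [van der Vaart and Wellner (1996), Theorems 3.11.2 and 3.11.5]. Suppose that for every $\theta\in\mathbf R^r$,

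$$\log\frac{d\mathbf P_{n,\theta}}{d\mathbf P_{n,0}}=\theta^\top Z_n-\frac{|\theta|^2}2+o_{\mathbf P}(1),\qquad \phi_n\big(\psi_n(\theta)-\psi_n(0)\big)\to B\theta, \tag{14}$$

where $Z_n$ is asymptotically standard normal under $\mathbf P_{n,0}$. Then every limit law of $\phi_n(T_n-\psi_n(\theta))$ which is common to all $\theta$ has $\mathscr N(0,BB^\top)$ as a convolution factor. Moreover, for $w\in\mathscr W$ and any estimators $T_n$, the maximal risk over parameter sets expanding to $\mathbf R^r$ has lower limit at least $\int w\,d\mathscr N(0,BB^\top)$.

**Proof of Theorem 1, concluded.** Nothing remains to be proved if $\Sigma=0$. Otherwise let $r=\operatorname{rank}\Sigma$ and choose $a_1,\dots,a_r$ orthonormal for the form $a^\top\Sigma a'$. The matrix $B$ with columns $\Sigma a_j$ satisfies $BB^\top=\Sigma$.

For each $a_j$ take a segment (12), with densities $g^j_\pm$ and midpoint $m^j$. Put $d_n=\sqrt{\delta_n}$ and

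$$h^j=\delta_n(g^j_+-g^j_-),\qquad \bar f=(1-rd_n)f+\frac{d_n}2\sum_{j=1}^r(g_+^j+g_-^j),\qquad f_\theta=\bar f+\sum_{j=1}^r\theta_jh^j.$$

Then $f_\theta\in V_{rd_n}(f)$ whenever $\max_j|\theta_j|\le1/(2d_n)$.

The scores $W_j=h^j/\bar f$ have mean zero under $\bar f$ and satisfy $|W_j|\le2d_n$. Since $\bar f\ge(1-rd_n)m^j$ and $\int(h^j)^2/m^j\le1/n$ by (9),

$$\|W_j\|_{n,\bar f}^2\le1+o(1).$$

Let $\mathbf U$ be the vector of optimal gradients used in the upper bound. By (11), (12) and Lemma 3(c),

$$n\mathbf E_{\bar f}\mathbf U\mathbf U^\top\to\Sigma,\qquad n\mathbf E_{\bar f}(a_j^\top\mathbf U)W_j=n\int(a_j^\top\mathbf U)h^j\to\sigma(a_j)=1.$$

Expanding the square gives $\|W_j-a_j^\top\mathbf U\|_{n,\bar f}\to0$. Hence the matrix $(n\mathbf E_{\bar f}W_iW_j)$ tends to the identity. Since the scores tend to zero uniformly, a Taylor expansion and the Lindeberg theorem give the first relation in (14), with $Z_n=\sum_i(W_1,\dots,W_r)(X_i)$. Finally, by (11),

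$$\phi_n\big(\Phi(f_\theta)-\Phi(\bar f)\big)=\sum_j\theta_j\,n\mathbf E_{\bar f}\mathbf UW_j+o(1)\to B\theta.$$

The quoted theorems now give part (b) and the lower bound in part (a). $\square$

**Proof of (6).** Along every $f$-convergent subsequence we have $\Sigma_n(f)\to\Sigma$, and Theorem 1(a) applies. $\square$

**Remark 1.** Let $\phi_n\to\infty$, and let $H:\mathbf R^k\to\mathbf R^l$ have a bounded continuous derivative. Then (5) and (6) hold for the functional $H(\Phi)$ and the estimator $H(\hat\Phi_n)$, with $\xi_n$ replaced by $H'(\Phi(f))\xi_n$. For (5), use the delta method and the Lipschitz property of $H$. For (6), the family $f_\theta$ satisfies (14) with $B$ replaced by $H'(\Phi(f))B$.

## 5. The converse

In this section $k=1$. By Lemma 1, for each $\varepsilon>0$ there is $\tau=\tau(\varepsilon)\in[0,1]$ such that

$$\omega_V(x)\le\omega_V(\varepsilon)\big(1-\tau+\tau x^2/\varepsilon^2\big),\qquad x\ge0. \tag{15}$$

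The following bound uses the construction of Juditsky and Nemirovski (2009).

**Lemma 5.** *If $\omega_V(\varepsilon)>0$ and $p\tau\le n\varepsilon^2/8$, then $R_n(p;V)\le2\,(\omega_V(\varepsilon)/2)^p\,e^{-p\tau}$.*

**Proof.** Put $\alpha=2p/\omega_V(\varepsilon)$. For $|u|\le M$ and $g,h\in V$, let

$$F=\alpha\big(\Phi(g)-\Phi(h)\big)+n\int\big(ge^{-u}+he^u-g-h\big).$$

If $u$ is $\frac12\log(g/h)$ clipped at $\pm M$, then $ge^{-u}+he^u\le2\sqrt{gh}+e^{-M}(g+h)$. With $\rho=\rho(g,h)$, (15) gives

$$F\le\alpha\omega_V(\rho)-n\rho^2/4+2ne^{-M}\le2p(1-\tau)+2ne^{-M}.$$

By Fan's theorem, one $u$ achieves the last bound for all $g,h$. Since $\log x\le x-1$,

$$\sup_g\big(n\log\mathbf E_ge^{-u}+\alpha\Phi(g)\big)+\sup_h\big(n\log\mathbf E_he^{u}-\alpha\Phi(h)\big)\le2p(1-\tau)+2ne^{-M}.$$

Add a constant to $u$ so that the two suprema are equal, and let $\Phi_n=\alpha^{-1}\sum_iu(X_i)$. Then

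$$\mathbf E_ge^{\alpha|\Phi_n-\Phi(g)|}\le2\exp\big(p(1-\tau)+ne^{-M}\big),\qquad g\in V.$$

Use $x^p\le(p/\alpha)^pe^{\alpha x-p}$ and let $M\to\infty$. $\square$

Taking $p=2$ and $\varepsilon=4/\sqrt n$ gives the upper bound in (2). The lower bound is Le Cam's two-point bound, because the total variation distance between the laws of the two samples is at most $\sqrt n\,\rho/2$.

Write $D(g,h)=\int g\log(g/h)$.

**Lemma 6.** *For any segment, with $\rho=\rho(m_1,m_{-1})$ and $0<s<1$,*

$$\min_\pm D(m_{\pm1},m)\le\frac{\rho^2}8-\frac J{24}, \tag{16}$$

$$\min_\pm D(m_{\pm s},m_{\mp s})\le\frac{\rho^2}2+\frac J{1-s}. \tag{17}$$

**Proof.** Compare the series

$$\sum_\pm D(m_{\pm1},m)=\int m\sum_{i\ge1}\frac{v^{2i}}{i(2i-1)},\qquad \frac{\rho^2}4=\int m\sum_{i\ge1}\frac{2}{4^i}\binom{2i}i\frac{v^{2i}}{2i-1}.$$

The second dominates term by term, because $\binom{2i}i\ge4^i/(2i)$. The coefficients of $v^4$ differ by $1/12$. This proves (16). For (17), use (9) and

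$$\sum_\pm D(m_{\pm s},m_{\mp s})=4\int m\sum_{i\ge1}\frac{(sv)^{2i}}{2i-1}\le I+\frac{4J}{3(1-s^2)}.\qquad\square$$

**Proof of Theorem 3.** Call an integer $i$ *occupied* if $N$ meets $[4^i,4^{i+1})$. The occupied integers have natural density one. For each $L$, so do the integers $i$ for which $i,\dots,i+L$ are all occupied. Let $E_L$ be the union of the intervals $[2^{-i},2^{1-i}]$ over the latter $i$.

We claim that for each $\theta\in(0,1)$ there is an $L$ such that, for every $\delta<1/L$,

$$\omega_{V_\delta(f)}(2\varepsilon)\ge(2-\theta)\,\omega_{V_\delta(f)}(\varepsilon)\qquad\text{for all small }\varepsilon\in E_L. \tag{18}$$

For $N=\mathbf N$ this gives (8). In general, multiplying (18) over dyadic $\varepsilon$ gives

$$\delta\,\omega(2^{-i})\le\omega_{V_\delta(f)}(2^{-i})\le(2-\theta)^{-i(1-o(1))}.$$

Since $\theta$ is arbitrary and $\omega(\varepsilon)/\varepsilon$ is bounded away from zero for $\varepsilon\le1$, it follows that $\omega(\varepsilon)=\varepsilon^{1+o(1)}$.

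Suppose that the claim fails for some $\theta$. Then there are vicinities $V_j=V_{\delta_j}(f)$ and numbers $\varepsilon_j\in E_j$, with $\varepsilon_j\le\delta_j\to0$, which violate (18). By (7) they can be chosen so that the risk ratio on $V_j$ is at most $1+1/j$ for all $p\in\{\frac12,1,2,\dots,j\}$ and all $n\in N$ with $n\ge\varepsilon_j^{-2}$.

For each $j$, measure the functional and the estimator in units of $\omega_{V_j}(\varepsilon_j)$, and denote the resulting modulus by $\omega_j$. By Lemma 1, after passing to a subsequence,

$$\omega_j(t\varepsilon_j)\to\Omega(t),\qquad t>0.$$

Here $\Omega$ is continuous and nondecreasing, $\Omega(\sqrt x)$ is concave, $\Omega(1)=1$ and $\Omega(2)\le2-\theta$. Put $b=\Omega(0+)/2$.

Because $\varepsilon_j\in E_j$, for each $l\le j$ some $n\in N$ satisfies $4^l\le n\varepsilon_j^2\le4^{l+2}$. We can therefore choose $n=n_j\in N$ such that $z_j=n\varepsilon_j^2\to\infty$ so slowly that

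$$z_j=o(j),\qquad \omega_j(\varepsilon_j/z_j)\to2b.$$

*Step 1: a tail bound.* Fix $t>0$ and $0<\eta\le1$. Let $\tau$ correspond to $t\varepsilon_j$ in (15), and let $p=\lfloor t^2z_j/(8(\tau+\eta))\rfloor$. For large $j$ we have $1\le p\le j$. Lemma 5 and Markov's inequality give

$$\sup_{g\in V_j}\mathbf P_g\big\{|\Phi_n-\Phi(g)|\ge e^\eta\omega_j(t\varepsilon_j)/2\big\}\le4e^{-p(\tau+\eta)}\le4e^2e^{-t^2z_j/8}. \tag{19}$$

As $t$ and $\eta$ are arbitrary, $|\Phi_n-\Phi(g)|\le b+o_{\mathbf P}(1)$ uniformly on $V_j$. The errors also have bounded second moments, by Lemma 5 with $p=2$.

*Step 2: $b=0$.* Suppose that $b>0$. Choose $g,h\in V_j$ with $\rho(g,h)\le\varepsilon_j/z_j$ and $\Phi(g)-\Phi(h)\to2b$. The laws of the two samples merge in total variation, since $n\rho^2\le1/z_j$. By Step 1, $|\Phi_n-\Phi(g)|\to b$ in $\mathbf P_g$-probability. So the maximal risk for $p=1/2$ is at least $\sqrt b-o(1)$.

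Now add to $\Phi_n$ an independent variable $\zeta$, uniform on $[-b,b]$. For $|x|\le b$,

$$\mathbf E|x+\zeta|^{1/2}=\frac{(b+x)^{3/2}+(b-x)^{3/2}}{3b}\le\frac{2\sqrt2}3\sqrt b.$$

By Step 1 the new estimator has maximal risk at most $(2\sqrt2/3)\sqrt b+o(1)$. This contradicts efficiency for $p=1/2$.

*Step 3: a change of measure.* Let $g_j,h_j\in V_j$, with $g_j/h_j$ uniformly bounded. We show that, for $t>0$,

$$D(g_j,h_j)\le(t^2/8+o(1))\,\varepsilon_j^2\quad\Longrightarrow\quad\limsup|\Phi(g_j)-\Phi(h_j)|\le\Omega(t)/2. \tag{20}$$

The argument is that of Stein's lemma. Under $g_j$, the statistic $\Lambda=\sum_i\log(g_j/h_j)(X_i)$ has mean at most $(t^2/8+o(1))z_j$. Its variance is $O(z_j)$, because $x\log^2x\le C(x\log x-x+1)$ on each bounded interval of $[0,\infty)$.

By Steps 1 and 2, for every $\eta>0$ the event

$$A=\{|\Phi_n-\Phi(g_j)|\le\eta,\ \Lambda\le(t^2/8+\eta)z_j\}$$

has $\mathbf P_{g_j}$-probability tending to one. Hence $\mathbf P_{h_j}(A)\ge\frac12e^{-(t^2/8+\eta)z_j}$ for large $j$.

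Suppose that the conclusion of (20) fails. Take $t'>t$ close to $t$, and then a small $\eta<(t'^2-t^2)/8$. Along a subsequence, $A$ implies $|\Phi_n-\Phi(h_j)|\ge e^\eta\omega_j(t'\varepsilon_j)/2$. This contradicts (19) at $t'$.

*Step 4: conclusion.* For $t>0$, choose segments in $V_j$ with $\rho(m_1,m_{-1})\le t\varepsilon_j$ and $\Phi(m_1)-\Phi(m_{-1})\to\Omega(t)$. The pairs in Lemma 6 have bounded likelihood ratios, so (20) applies to them.

For $s=3/4$, the right side of (17) is at most $2t^2\varepsilon_j^2$. Hence $\frac34\Omega(t)\le\frac12\Omega(4t)$ for all $t$. So $\Omega$ is unbounded, and concavity of $\Omega(\sqrt x)$ makes it strictly increasing.

Now take $t=1$. Then $J=o(\varepsilon_j^2)$, for otherwise (16) and (20), along a subsequence, would give $\Omega(1)/2\le\Omega(t')/2$ for some $t'<1$. Consequently (17) and (20) give $s\,\Omega(1)\le\Omega(2)/2$ for every $s<1$. Thus $\Omega(2)\ge2$, a contradiction. $\square$

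**Remark 2.** Randomization and the nonconvex loss $|x|^{1/2}$ enter only in Step 2. If (A) holds and $\omega(\varepsilon)\asymp\varepsilon^r$ with $0<r<1$, then $b=0$ follows directly from (13). In that case (7) cannot hold along a set of logarithmic density one even when $p$ is restricted to the positive integers.

**Proof of Corollary 1.** By (2), condition (i) means that $\omega(\varepsilon)=\varepsilon^{1+o(1)}$. Theorem 2 with $w(x)=|x|^p$ then gives (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.

If every $\kappa_f(\varepsilon)/\varepsilon$ is slowly varying, then (4) holds with $N=\mathbf N$. Conversely, if (ii) holds with $N=\mathbf N$, then (8) and (13) give $\kappa_f(2\varepsilon)/\kappa_f(\varepsilon)\to2$. Since $\kappa_f(\varepsilon)/\varepsilon$ is monotone, it is slowly varying. $\square$

## 6. Examples

**The Wicksell problem under convex restrictions.** Let $\mathscr G$ be any convex class of distributions on $[0,T]$ whose densities $g$ are continuous and lie between two fixed positive constants. It may be defined by smoothness conditions, monotonicity or convexity of $g$, moment conditions, or any combination of these. Let $y_1,\dots,y_l\in(0,T)$, with the values $G(y_i)$ not all determined by $\mathscr G$.

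Write $m(G)=\int\sqrt y\,dG(y)$. By formulas (2) and (4) of Golubev and Levit (1998),

$$f(x)=\frac{\sqrt{T-x}}{2m(G)}\int_0^1\frac{g(x+s(T-x))}{\sqrt s}\,ds,\qquad \Phi(y;f)=\frac{\pi(1-G(y))}{2m(G)}.$$

Mixing two distributions $G$ mixes the corresponding densities $f$, with the weights tilted by $m(G)$. So these densities form a convex class, and they satisfy (A) relative to $\mu(dx)=\sqrt{T-x}\,dx$.

Let $u_h(x)$ be the average of $(x-z)^{-1/2}\mathbf 1\{x>z\}$ over $z\in[y,y+h]$. Since $\Phi(\cdot;f)$ is uniformly Lipschitz, $\mathbf E_fu_h=\Phi(y;f)+O(h)$. Since $u_h$ vanishes for $x\le y$ and $u_h^2(x)\le4/\max(x-y,h)$, we have $\mathbf E_fu_h^2=O(\log(1/h))$. Taking $h=\varepsilon$ and using the Cauchy–Schwarz inequality, we find that the vector $(\Phi(0;f),\Phi(y_1;f),\dots,\Phi(y_l;f))$ has modulus $O(\varepsilon\sqrt{\log(1/\varepsilon)})$.

Theorem 2 and Remark 1 therefore apply to the ratios (1), extended smoothly outside a compact set. With the norming of Theorem 2, one estimator of $(G(y_1),\dots,G(y_l))$ is locally asymptotically minimax at every $G\in\mathscr G$, for all $w\in\mathscr W$, along a set of logarithmic density one.

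**The location of the boundary.** Fix $0<\beta\le1$. Let $\mathscr F$ consist of the densities on $[0,1]$ with $\frac12\le f\le2$ and $|f(x)-f(y)|\le|x-y|^\beta$. Consider the functionals discussed by Golubev and Levit (1998),

$$\Phi_\lambda(f)=\int_0^1x^{-\lambda}f(x)\,dx,\qquad0<\lambda<1.$$

For $\lambda<1/2$, the ratio $\kappa_f(\varepsilon)/\varepsilon$ is monotone and bounded, hence slowly varying.

For $\lambda\ge1/2$, put $h=\varepsilon^{2/(2\beta+1)}$, and let $u_h$ be $x^{-\lambda}$ with its values on $[0,h]$ replaced by their average. Then

$$\kappa_f(\varepsilon)\le\varepsilon(\mathbf E_fu_h^2)^{1/2}+O(h^{\beta+1-\lambda}).$$

In the other direction, let $\psi_h(x)=\max(x,h)^{-\lambda}$. For a small constant $c$, the set $\mathscr F-\mathscr F$ contains $\theta(\psi_h-\int\psi_h)$ whenever $|\theta|\le ch^{\lambda+\beta}$. Take $\theta=ch^{\lambda+\beta}$ if $\lambda>1/2$, and $\theta\sim\varepsilon\sqrt{f(0)/\log(1/h)}$ if $\lambda=1/2$. The two bounds match and give

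$$\kappa_f^2(n^{-1/2})\sim\frac{f(0)\log n}{(2\beta+1)n}\quad(\lambda=\tfrac12),\qquad \kappa_f(\varepsilon)\asymp\varepsilon^{(\beta+1-\lambda)/(\beta+1/2)}\quad(\lambda>\tfrac12).$$

By Corollary 1, an estimator efficient at every $f$ along all sample sizes exists if $\lambda\le1/2$. If $\lambda>1/2$, no estimator is efficient at any $f$, even along a set of logarithmic density one. At $\lambda=1/2$ the variance constant is $f(0)/(2\gamma)$ with $\gamma=\beta+1/2$, in agreement with Lemma 2 of Golubev and Levit (1998).

**Exceptional sample sizes do occur.** Let $\varepsilon_j=4^{-2^j}$, and on $[0,1]$ take

$$\mathscr F=\Big\{1+\sum_{j\ge1}\theta_j\sqrt2\cos(2\pi jx):|\theta_j|\le\varepsilon_j\Big\},\qquad \Phi=\sum_{j\ge1}2^j\theta_j.$$

Condition (A) holds. With $A_j^2=\sum_{i\le j}4^i$, at $f=1$ we have

$$\kappa_f(\varepsilon_j)\ge A_j\varepsilon_j,\qquad \kappa_f(\varepsilon)\le A_{j-1}\varepsilon+2^{j+2}\varepsilon_j.$$

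Thus $\kappa_f(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$, and condition (i) of Corollary 1 holds. However, $\kappa_f(\varepsilon)/\varepsilon$ is at least $A_j$ at $\varepsilon_j$ and at most $3A_j/4$ at $16\varepsilon_j$. It is not slowly varying, so the set in (ii) cannot be $\mathbf N$.

## References

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

Donoho, D. L. and Liu, R. C. (1991a). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

Donoho, D. L. and Liu, R. C. (1991b). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

Gili, F., Jongbloed, G. and van der Vaart, A. W. (2023). Adaptive and efficient isotonic estimation in Wicksell's problem. arXiv:2310.05463.

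Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5** 357–368.

Golubev, G. K. and Levit, B. Y. (1998). Asymptotically efficient estimation in the Wicksell problem. *Ann. Statist.* **26** 2407–2419.

Groeneboom, P. and Jongbloed, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. *Ann. Statist.* **23** 1518–1542.

Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37** 2278–2300.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* **15** 1548–1562.

Koshevnik, Yu. A. and Levit, B. Y. (1976). On a non-parametric analog of the information matrix. *Theory Probab. Appl.* **21** 738–753.

Pfanzagl, J. (2000). On local uniformity for estimators and confidence limits. *J. Statist. Plann. Inference* **84** 27–53.

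Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Takatsu, K. and Kuchibhotla, A. K. (2024). Generalized van Trees inequality: Local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.

van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* **19** 178–204.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Wicksell, S. D. (1925). The corpuscle problem. A mathematical study of a biometric problem. *Biometrika* **17** 84–99.
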